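# Learning Mixed Membership Mallows Models from Nearly Linearly Many Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Mixed Membership Mallows Model (M4), each user compares pairs of $Q$ items according to a personal mixture of $K$ shared Mallows components. Read as a topic model, M4 has about $Q^2$ words, and generic topic estimators need at least that many observations. We show that nearly linearly many users suffice, with two comparisons each. The reference rankings and dispersions are arbitrary, and the prior needs only a second moment matrix with least eigenvalue $\rho>0$. A polynomial-time algorithm learns the span of the components to mean squared error $\epsilon$ from $\widetilde O(KQ/\rho^2)\,\mathrm{poly}(1/\epsilon)$ users. The dependence on $Q$ and $\rho$ is optimal up to a logarithm. The span suffices for personalized prediction, and under approximate separability it also yields the reference rankings. The proof rests on a positivity property of three-cycle probabilities. Without the rank condition, nearly linearly many users still suffice statistically for prediction, but efficient algorithms need $Q^{2-o(1)}$ if noisy 4-XOR is hard.

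## 1 Introduction

Ding, Ishwar and Saligrama (2015a) introduced M4 to predict preferences when there are many items, the population is heterogeneous, and each user supplies few comparisons. They treat ordered pairs as words and apply separable topic discovery. This reduction gives polynomial guarantees, but it discards the fact that a word is a pair of items. A ranking is described by $Q\log Q$ bits, whereas a general topic has about $Q^2$ parameters. In a large catalog almost no pair is ever compared. Can M4 be learned efficiently in that regime?

There is a reason to expect not. Two comparisons by one user give one noisy entry of a $Q\times Q\times Q\times Q$ tensor, and efficient completion of such tensors is believed to need about $Q^2$ entries, even at rank one. This obstruction occurs inside M4. A mixed membership user can have purely cyclic preferences, in which every item wins half of its comparisons, and such users can encode noisy 4-XOR.

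Our main result is that the full-rank condition on the prior, already assumed by Ding et al., removes the obstruction for **every** choice of reference rankings and dispersions. The algorithm grows a space of item features, starting from the constant feature. Each round solves an eigenvector problem whose dimension is linear in $Q$. The difficulty is to show that this process cannot stall early.

The key technical contribution is a dimension-free inequality that rules out stalling. Fix an item $l$, and form the matrix whose $(i,j)$ entry is the probability that independent comparisons of $i,j,l$ produce a cycle. This matrix is positive semidefinite for every Bradley–Terry–Luce (BTL) model, and for every Mallows model after a small correction. We deduce that a nearly invariant feature space containing the constants must contain nearly the whole component.

### 1.1 Related work

**Table 1.** Closely related guarantees. The last column gives the dependence of the total number of comparisons on $Q$, up to logarithms. The targets differ between rows.

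| Method | Component | Prior | Condition on components | Target | Comparisons |
|---|---|---|---|---|---|
| Ding et al. (2015a) | Mallows | full rank | approximately separable | exact rankings | $Q^{12}$ |
| Oh & Shah (2014) | BTL | vertices | full rank, incoherent | scores | $Q^3$ |
| Wu et al. (2015) | BTL | vertices | random scores | scores | $Q$ |
| PCA over all pairs | any | full rank | none | span | $Q^2$ |
| **Theorem 1** | Mallows or BTL | full rank | **none** | span | $Q$ |
| **Theorem 2(a)** | Mallows | full rank | approximately separable | approximate rankings | $Q$ |

Ding et al. (2015b) treat the case of M4 with zero dispersion. Mixtures of Mallows models, in which every user belongs to one component, are learned by Awasthi et al. (2014), Liu and Moitra (2018), and Mao and Wu (2022). These results observe sampled rankings and take $K$ constant.

The closest nearly linear result is that of Wu et al. (2015), who cluster users by their net-win, or Borda, vectors. They assume random scores, one component per user, and at least polylogarithmically many comparisons per user. Our first round is essentially their projection. With mixed membership, that round reveals only the span of the components' Borda vectors. Grouping items by their coordinates in this span would cost a factor exponential in $K$, which the later rounds avoid.

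**Connection to tensor completion.** Barak and Moitra (2016) relate tensor completion to random XOR, and our hardness reduction follows their idea. Yu and Xi (2022) reach nearly linear sample size given vectors that correlate with all latent factors. We assume no such side information. Growing a subspace in stages is familiar from multi-index models (Chen et al., 2021; Abbe et al., 2022). Our proof of progress uses the positive commutator method of spectral theory (Mourre, 1981), and its use of mixtures of hyperbolic tangents follows Kato (1991).

**Utility based methods.** Low-rank score matrices can be learned by convex optimization (Negahban et al., 2018). There the scores mix linearly, so every user is stochastically transitive. In M4 the probabilities mix, and users need not be transitive.

Section 2 sets up the model, and Section 3 states the structural results. Section 4 gives the algorithm and its guarantees. Section 5 gives lower bounds. All proofs are in the appendices.

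## 2 Mixed Membership Mallows Model

The $k$-th component draws a ranking $\sigma$ with probability proportional to $\phi_k^{d(\sigma,\sigma_k)}$. Here $\sigma_k$ is the reference ranking, $\phi_k\in[0,1]$ is the dispersion, and $d$ is Kendall's tau distance. Let $\beta_k(i,j)$ be the probability that $i$ precedes $j$, with $\beta_k(i,i)=1/2$. The array $A_k=2\beta_k-1$ is skew-symmetric. We also allow BTL components, $A_k(i,j)=\tanh(s_i-s_j)$ with arbitrary real scores. These are the pairwise marginals of Plackett–Luce models.

For $c\in\mathbb R^K$ write $\beta_c=\sum_kc_k\beta_k$ and $A_c=\sum_kc_kA_k$. Each of $M$ independent users is generated as follows.

1. Draw weights $\theta$ in the simplex from an unknown prior.
2. Independently $N$ times, draw a pair $w=(i,j)$ from $\mu=\nu\otimes\nu$ and an outcome $y\in\{\pm1\}$ with mean $A_\theta(w)$.

The item popularities $\nu_i>0$ are arbitrary. We treat them as known, and Appendix C.3 removes this assumption. A pair with $i=j$ is just a fair coin, which a learner who knows $\nu$ can insert into data lacking such pairs. The **rank condition** is

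$$R:=\mathbb E[\theta\theta^\top]\succeq\rho I,\qquad\rho>0. \tag{1}$$

For an ordinary mixture, $\rho$ is the least mixing weight. For a Dirichlet prior with mean $a$ and total concentration $\alpha_0$, one may take $\rho=\min_ka_k/(1+\alpha_0)$.

**Notation.** Functions on items carry the inner product of $L^2(\nu)$. An array $Y$ acts on them by $(Yf)_i=\sum_j\nu_jY_{ij}f_j$, and products denote composition of operators. The adjoint $Y^*$ is the transposed array. The Hilbert–Schmidt norm is
$$\|Y\|^2=\sum_{i,j}\nu_i\nu_jY_{ij}^2,$$
and $\operatorname{dist}$ refers to this norm. The operator norm is $\|\cdot\|_{\rm op}$. The all-ones array $J$ is the projection onto constants.

For a $D$-dimensional space $\mathcal W$ of arrays with orthonormal basis $Y_1,\dots,Y_D$, put $\kappa_w=\sum_aY_a(w)Y_a$. Then, for $w\sim\mu$ and any array $H$,

$$\mathbb E[\kappa_w\otimes\kappa_w]=I_{\mathcal W},\qquad \mathbb E\|\kappa_w\|^2=D,\qquad \mathbb E[H(w)\kappa_w]=P_{\mathcal W}H. \tag{2}$$

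**Reduction to learning a span.** Condition (1) alone does not identify the rankings. With zero dispersion, the four rankings generated by two disjoint adjacent swaps give the corners of a parallelogram. A population spread over the intersection of two of its triangles is explained by either triple.

Prediction, however, needs only the span. Suppose $\dim U\le K$ and $\operatorname{dist}(\beta_k,U)^2\le\epsilon$ for all $k$. Given $n$ comparisons by a user with any weights $\theta$, let $\widehat\beta$ be the average of $\frac{1+y}2\kappa_w$, with $\kappa_w$ taken in $U$. By (2) and convexity,

$$\mathbb E\|\widehat\beta-\beta_\theta\|^2\le\epsilon+K/n.$$

Thus $K/\epsilon$ comparisons suffice to learn a new user's preferences over the whole catalog.

## 3 A Geometric Approach

### 3.1 Cycle positivity

**Definition 1.** A skew-symmetric array $A$ with entries in $[-1,1]$ is *cycle-positive* if, for every item $l$, the matrix

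$$\Gamma^l_{ij}=1-A_{il}A_{jl}-(A_{il}-A_{jl})A_{ij} \tag{3}$$

is positive semidefinite.

With $\beta=(1+A)/2$ we have $\Gamma^l_{ij}=4(\beta_{ij}\beta_{jl}\beta_{li}+\beta_{ji}\beta_{il}\beta_{lj})$, which is four times the probability of a cycle.

**Proposition 1.** Every BTL array is cycle-positive. Every Mallows array can be written as $A=A^\circ+\Xi$, where $A^\circ$ is cycle-positive and $\sum_i\Xi_{ij}^2\le2$ for every $j$.

### 3.2 Nearly invariant subspaces

**Lemma 1.** Let $A$ be cycle-positive and let $\nu$ be arbitrary. Let $P$ be an orthogonal projection on $L^2(\nu)$ with $P\mathbf 1=\mathbf 1$, and let $\Pi=I-P$. Then

$$\|\Pi AP\|_{\rm op}\ \ge\ \tfrac1{30}\|\Pi A\|^4 .$$

Think of the range of $P$ as the features found so far. The right side measures the part of $A$ that they miss. The left side measures the new features obtained by applying $A$ to the known ones. So any substantial missing part produces a visible new feature.

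### 3.3 Restricted principal components

We observe only mixtures of the $A_k$, and mixtures need not be cycle-positive. The rank condition lets us make progress on each component without isolating any of them.

**Algorithm 1: RestrictedPCA.** *Input:* a $D$-dimensional space $\mathcal W$ of arrays, an accuracy $\gamma\in(0,1]$, and $n$ fresh users.

1. Map each comparison $(w,y)$ to $Z=y\kappa_w$ if $\|\kappa_w\|^2\le9D/\gamma^2$, and to $Z=0$ otherwise.
2. Let $\widehat\Sigma$ be the average over users of $(Z\otimes Z'+Z'\otimes Z)/2$, where $Z,Z'$ come from the user's two comparisons.
3. Return the span $U$ of eigenvectors for the $\min(K,D)$ largest eigenvalues of $\widehat\Sigma$.

**Lemma 2.** Assume (1) and $n\ge CD\log(2D/\delta)/(\rho^2\gamma^4)$. With probability at least $1-\delta$, we have $\operatorname{dist}(P_{\mathcal W}A_k,U)\le\gamma$ for all $k$. If $y$ is replaced by $(1+y)/2$, the same holds with $\beta_k$ in place of $A_k$.

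Here and below, $C$ denotes an absolute constant.

## 4 Algorithm and Complexity Bounds

For a space $F$ of functions on items, let $\mathcal W(F)$ consist of the arrays whose rows lie in $F$. It has dimension $Q\dim F$, and the projection onto it is $Y\mapsto YP_F$.

**Algorithm 2: Span estimation.** *Input:* $K,\rho,\epsilon,\delta$. Set $\gamma=\epsilon^2/4000$ and $T=\lceil10^5\epsilon^{-3}\rceil$.

1. Let $F_0$ be spanned by $\mathbf 1$ and the indicators of the items with $\nu_i>\gamma^2$.
2. For $t=0,\dots,T-1$:
   - Run Algorithm 1 on $\mathcal W(F_t)$. Let $(Y_a)$ be an orthonormal basis of its output.
   - Form $F_{t+1}$ by adding to $F_t$ the eigenvectors of $\sum_aY_aY_a^*$ with eigenvalue above $\gamma^2$.
3. Run Algorithm 1 on $\mathcal W(F_T)$ with outcomes $(1+y)/2$, and return its output $U$.

Each call uses the number of users given by Lemma 2 for failure probability $\delta/(T+1)$.

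**Theorem 1.** Let the $K$ components be arbitrary Mallows or BTL models, let $N=2$, and assume (1). For $\epsilon,\delta\in(0,1)$, Algorithm 2 uses

$$M\le C\,\frac{KQ}{\rho^2\epsilon^{18}}\log\frac{2Q}{\epsilon\delta}$$

users and runs in time polynomial in $Q,K,1/\rho,1/\epsilon,\log(1/\delta)$. With probability at least $1-\delta$, its output satisfies $\dim U\le K$ and

$$\max_k\operatorname{dist}(\beta_k,U)^2\le\epsilon .$$

The bound involves no separation, incoherence or conditioning of the components, and it is uniform in the dispersions. We have not optimized the power of $\epsilon$, and we make no claim about practical constants.

We next recover the rankings. Exact recovery at nearly linear sample size is impossible in general: at zero dispersion, an adjacent swap is visible only if that pair is compared. The appropriate target is a small normalized Kendall distance.

Following Ding et al. (2015a), call $w$ *$\lambda$-novel for $k$* if $\beta_k(w)>0$ and $\beta_l(w)\le\lambda\beta_k(w)$ for all $l\ne k$. Let $\mathcal N_k$ be the set of such pairs, and let $p_k=\mathbb E[\beta_k(w)\mathbf 1_{\mathcal N_k}(w)]$ be its mass.

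**Theorem 2.** Let $\nu$ be uniform, let the $K\ge2$ components be Mallows, and assume (1). Fix $\epsilon\in(0,1)$. Let $\Delta\in(0,1]$ satisfy $|A_k(i,j)|\ge\Delta$ whenever $|\sigma_k(i)-\sigma_k(j)|>\epsilon Q$. Assume one of the following, for some $p>0$.

- **(a)** $N=2$, and $p_k\ge p$ for all $k$, with $\lambda\le\Delta/(10^5K)$.
- **(b)** $N=3$, and $\|\beta_c\|\ge p\|c\|_2$ for all $c\in\mathbb R^K$. The prior is supported on the vertices, or is Dirichlet with known $\alpha_0$.

Then a polynomial-time algorithm, given these parameters and
$$M=Q\log Q\cdot\mathrm{poly}(K,1/\rho,1/p,1/\Delta,1/\epsilon)$$
users, outputs rankings $\widehat\sigma_k$. With probability at least $0.9$, after relabeling, $d(\widehat\sigma_k,\sigma_k)\le5\epsilon Q^2$ for all $k$.

If all $\phi_k\le\phi<1$, one may take $\Delta=C^{-1}\min\{1,(1-\phi)\max(1,\epsilon Q)\}$ (Appendix A). The sample size therefore stays nearly linear even when $1-\phi$ is of order $1/Q$. Taking $\epsilon<1/(5Q^2)$ gives exact recovery from polynomially many users. In that case (a) allows $\lambda$ of order $(1-\phi)/K$, whereas the condition of Ding et al. forces $\lambda=O((1-\phi)/K^4)$.

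## 5 Lower Bounds and the Role of the Prior

Without (1), a component may never be observed. We then ask only for a space that serves the average user:

$$\dim U\le K,\qquad\mathbb E_\theta\operatorname{dist}(\beta_\theta,U)^2\le\epsilon. \tag{4}$$

**Noisy 4-XOR hypothesis.** Let $x\in\{\pm1\}^Q$ be uniform and hidden. A sample consists of uniform indices $i,j,i',j'$ and a sign $z$ with conditional mean $x_ix_jx_{i'}x_{j'}/4$. The hypothesis is that, for every fixed $\chi>0$, no polynomial-time algorithm distinguishes $O(Q^{2-\chi})$ such samples from samples with fair signs, with constant advantage. This is a standard unproved assumption. Kothari et al. (2017) give sum-of-squares evidence for it.

**Theorem 3.** Consider M4 with $N=2$, uniform $\nu$, and large even $Q$. Require success probability $2/3$.

- **(a)** For $K=2$, $\epsilon=1/512$ and any $\rho\le1/2$, every estimator meeting the conclusion of Theorem 1 needs $\Omega(Q/\rho^2)$ users.
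- **(b)** For every prior, an exponential-time estimator achieves (4) with $O(K^3Q\epsilon^{-4}\log(Q/\epsilon))$ users.
- **(c)** Under the noisy 4-XOR hypothesis, no polynomial-time estimator achieves (4) for all priors with $Q^{2-\chi}$ users, for any fixed $\chi>0$. This holds already for $K=8$, $\epsilon=1/64$ and zero dispersions.

For prediction, then, the role of the rank condition is computational. Part (c) is the only conditional result in this paper.

## References

- Abbe, E., Boix-Adserà, E., Misiakiewicz, T. The merged-staircase property. COLT, 2022.
- Anandkumar, A., Ge, R., Hsu, D., Kakade, S., Telgarsky, M. Tensor decompositions for learning latent variable models. JMLR, 2014.
- Arora, S., Ge, R., Kannan, R., Moitra, A. Computing a nonnegative matrix factorization – provably. STOC, 2012.
- Awasthi, P., Blum, A., Sheffet, O., Vijayaraghavan, A. Learning mixtures of ranking models. NIPS, 2014.
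- Barak, B., Moitra, A. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.
- Bhaskara, A., Charikar, M., Moitra, A., Vijayaraghavan, A. Smoothed analysis of tensor decompositions. STOC, 2014. arXiv:1311.3651.
- Chatterjee, S. Matrix estimation by universal singular value thresholding. Ann. Statist., 2015.
- Chen, S., Klivans, A., Meka, R. Learning deep ReLU networks is fixed-parameter tractable. FOCS, 2021.
- Diaconis, P., Graham, R. Spearman's footrule as a measure of disarray. JRSS B, 1977.
- Ding, W., Ishwar, P., Saligrama, V. Learning mixed membership Mallows models from pairwise comparisons. arXiv:1504.00757, 2015a.
- Ding, W., Ishwar, P., Saligrama, V. A topic modeling approach to ranking. AISTATS, 2015b.
- Kato, T. Positive commutators $i[f(P),g(Q)]$. J. Funct. Anal., 1991.
- Kothari, P., Mori, R., O'Donnell, R., Witmer, D. Sum of squares lower bounds for refuting any CSP. STOC, 2017.
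- Liu, A., Moitra, A. Efficiently learning mixtures of Mallows models. FOCS, 2018.
- Mallows, C. Non-null ranking models. I. Biometrika, 1957.
- Mao, C., Wu, Y. Learning mixtures of permutations: groups of pairwise comparisons and combinatorial method of moments. Ann. Statist., 2022.
- Mourre, E. Absence of singular continuous spectrum for certain self-adjoint operators. Comm. Math. Phys., 1981.
- Negahban, S., Oh, S., Thekumparampil, K., Xu, J. Learning from comparisons and choices. JMLR, 2018.
- Oh, S., Shah, D. Learning mixed multinomial logit model from ordinal data. NIPS, 2014.
- Tropp, J. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- Wu, R., Xu, J., Srikant, R., Massoulié, L., Lelarge, M., Hajek, B. Clustering and inference from pairwise comparisons. arXiv:1502.04631, 2015.
- Yu, C. L., Xi, X. Tensor completion with nearly linear samples given weak side information. POMACS, 2022.

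## A Proof of Proposition 1

**Two smooth kernels.** Let
$$g_0(x)=\tanh x,\qquad g_1(x)=(x\coth x)'=\coth x-\frac{x}{\sinh^2x},$$
with values at zero defined by continuity. Both functions have the following properties.

(i) There is a random variable $\zeta$ with $g(x)=\mathbb E\tanh(x-\zeta)$. For $g_0$ take $\zeta=0$. For $g_1$ take $\tanh\zeta$ uniform on $(-1,1)$. Indeed, with $t=\tanh x\neq0$,
$$\frac12\int_{-1}^1\frac{t-u}{1-tu}\,du=\frac1t+\Big(1-\frac1{t^2}\Big)x=g_1(x).$$

(ii) The function $m(x)=\cosh x-g(x)\sinh x$ is positive definite. It equals $1/\cosh x$ for $g_0$ and $x/\sinh x$ for $g_1$. These are the characteristic functions of a hyperbolic secant law and a logistic law.

Let $A_{ij}=g(s_i-s_j)$ for either function and any real scores. For $c\in\mathbb R$, put $t_i=\tanh(s_i-c)$ and $q_i=1/\cosh(s_i-c)$. The addition formulas give
$$1-t_it_j=q_iq_j\cosh(s_i-s_j),\qquad t_i-t_j=q_iq_j\sinh(s_i-s_j).$$
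Hence
$$1-t_it_j-(t_i-t_j)A_{ij}=q_iq_j\,m(s_i-s_j), \tag{5}$$
which is a positive semidefinite matrix by (ii).

Now take $c=s_l+\zeta$, so that $\mathbb Et_i=A_{il}$ by (i). Then $\Gamma^l$ is the expectation of (5) plus the covariance matrix of $(t_i)_i$. Thus $A$ is cycle-positive. This proves the claim for BTL models.

**Mallows models.** For $\phi=1$ the array is zero, which is a BTL array. For $\phi=0$ it is a limit of BTL arrays. In both cases take $\Xi=0$.

Otherwise write $\phi=e^{-2h}$ with $h>0$. For $r=\sigma(j)-\sigma(i)\ge1$, the formula of Mallows (1957), also stated in Mao and Wu (2022, §1.3), is
$$\beta_{ij}=\frac{r+1}{1-\phi^{r+1}}-\frac r{1-\phi^r}.$$
Since $2/(1-\phi^r)=1+\coth(hr)$, this gives
$$A_{ij}=(r+1)\coth(h(r+1))-r\coth(hr)=\int_r^{r+1}g_1(hu)\,du .$$

Set $A^\circ_{ij}=g_1(h(\sigma(j)-\sigma(i)))$, which is cycle-positive by the first part. By (i), the odd function $g_1$ is increasing and bounded by 1. Therefore, for $r\ge1$,
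$$0\le\Xi_{ij}\le g_1(h(r+1))-g_1(hr).$$
These bounds sum to at most 1 over $r\ge1$. By skew-symmetry, $\sum_i\Xi_{ij}^2\le\sum_i|\Xi_{ij}|\le2$. ∎

The value of $\Delta$ stated after Theorem 2 follows from $A_{ij}\ge g_1(hr)$, $h\ge(1-\phi)/2$, and $g_1(x)\ge C^{-1}\min(1,x)$ for $x\ge0$. The last bound holds because $g_1$ is increasing and $g_1'(0)=2/3$.

## B Proofs of Lemmas 1 and 2

### B.1 Proof of Lemma 1

Write $e=\|\Pi A\|^2$ and $\zeta=\|\Pi AP\|_{\rm op}=\|PA\Pi\|_{\rm op}$. Both are at most 1, and we may assume $e>0$. Let $b=A\mathbf 1$ be the Borda vector, and let $B$ be multiplication by $b$. Then $B$ is self-adjoint and $\|B\|_{\rm op}\le1$.

**A positive commutator.** Averaging (3) over $l\sim\nu$ gives the operator inequality
$$A^*A=AA^*\preceq J+AB-BA. \tag{6}$$

The operator $\Pi A\Pi$ is skew-adjoint. So the complexified range of $\Pi$ contains a unit vector $v$ with $\Pi Av=\mathrm iav$, where $a$ is real and $|a|=\|\Pi A\Pi\|_{\rm op}$. Write $Av=\mathrm iav+u$. Here $u=PAv$ has norm at most $\zeta$.

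Since $P\mathbf 1=\mathbf 1$, we have $Jv=0$. Also $\langle Bv,v\rangle$ is real. Thus (6) gives
$$a^2\le\|Av\|^2\le-2\operatorname{Re}\langle Bv,Av\rangle=-2\operatorname{Re}\langle Bv,u\rangle\le2\zeta .$$
Consequently
$$\|\Pi A\|_{\rm op}^2\le\|\Pi A\Pi\|_{\rm op}^2+\|\Pi AP\|_{\rm op}^2\le3\zeta. \tag{7}$$

**Approximate low rank.** Testing $\Gamma^l$ on the difference of the $i$-th and $j$-th coordinate vectors gives
$$(A_{il}-A_{jl})^2\le2A_{ij}(A_{il}-A_{jl}).$$
Averaging over $l$ shows that rows $i$ and $j$ have squared $L^2(\nu)$ distance at most $2|b_i-b_j|$.

As in Chatterjee (2015), group the items by score. Divide $[-1,1]$ into $n$ equal intervals, and let $V$ project onto the functions that are constant on each resulting group. Then $V$ has rank at most $n$. Rows in one group have squared distance at most $4/n$, so their variance is at most $2/n$. Hence $\|A(I-V)\|^2=\|(I-V)A\|^2\le2/n$. By (7),
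$$e=\|\Pi AV\|^2+\|\Pi A(I-V)\|^2\le3\zeta n+2/n.$$
Taking $n=\lceil4/e\rceil\le5/e$ gives $e/2\le15\zeta/e$, as required. ∎

### B.2 Proof of Lemma 2

Put $\tau=\gamma^2/9$ and $G=\{w:\|\kappa_w\|^2\le D/\tau\}$. By (2) and Markov's inequality, $\mu(G^c)\le\tau$. The arrays $z_k=P_{\mathcal W}(\mathbf 1_GA_k)$, where the product is entrywise, therefore satisfy
$$\|z_k-P_{\mathcal W}A_k\|\le\gamma/3. \tag{8}$$

Given $\theta$, the vectors $Z,Z'$ are independent with mean $\sum_k\theta_kz_k$. So $S=(Z\otimes Z'+Z'\otimes Z)/2$ has mean
$$\Sigma=\sum_{k,l}R_{kl}\,z_k\otimes z_l\ \succeq\ \rho\sum_kz_k\otimes z_k,$$
and $\Sigma$ has rank at most $K$.

We have $\|S\|_{\rm op}\le D/\tau$. The inequality $(X+X^*)^2\preceq2XX^*+2X^*X$ also gives
$$S^2\preceq\tfrac12\big(\|\kappa_{w'}\|^2\kappa_w\otimes\kappa_w+\|\kappa_w\|^2\kappa_{w'}\otimes\kappa_{w'}\big).$$
The pairs $w,w'$ are independent, so $\mathbb ES^2\preceq DI$ by (2).

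We use the matrix Bernstein inequality (Tropp, 2012). For $n$ i.i.d. centered self-adjoint $D\times D$ matrices with norm at most $L$ and second moment at most $vI$, the average has norm above $t$ with probability at most $2D\exp(-nt^2/(2v+2Lt/3))$. Take $L=2D/\tau$, $v=D$ and $t=\rho\tau/2$. The assumed sample size gives $\|\widehat\Sigma-\Sigma\|_{\rm op}\le t$ with probability at least $1-\delta$.

If $D\le K$, then $U=\mathcal W$ and there is nothing to prove. Otherwise Weyl's inequality bounds the $(K+1)$-st eigenvalue of $\widehat\Sigma$ by $t$. For every unit $Y\in\mathcal W$ orthogonal to $U$,
$$\rho\langle Y,z_k\rangle^2\le\langle Y,\Sigma Y\rangle\le2t=\rho\tau.$$
Thus $\operatorname{dist}(z_k,U)\le\gamma/3$. Together with (8), this proves the lemma with $2\gamma/3$ in place of $\gamma$. The argument used only $|y|\le1$ and the linearity of its mean in $\theta$, so it applies to $(1+y)/2$ as well. ∎

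## C Analysis of Algorithm 2

### C.1 Accuracy

Each call uses fresh users. By Lemma 2, all $T+1$ calls succeed with probability at least $1-\delta$. Assume that they do.

Let $P_t$ project onto $F_t$, and let $\Pi_t=I-P_t$. Fix a component and write it as $A=A^\circ+\Xi$ by Proposition 1. Functions orthogonal to $F_0$ vanish on the items with $\nu_i>\gamma^2$. Therefore
$$\|\Pi_t\Xi\|^2\le\sum_{i:\nu_i\le\gamma^2}\sum_j\nu_i\nu_j\Xi_{ij}^2\le2\gamma^2. \tag{9}$$

In round $t$, the array $AP_t$ is within $\gamma$ of its projection $\sum_ac_aY_a$, and $\|c\|_2\le\|A\|\le1$. For a unit vector $v\perp F_{t+1}$, the choice of $F_{t+1}$ gives
$$\Big\|\sum_ac_aY_a^*v\Big\|^2\le\sum_a\|Y_a^*v\|^2\le\gamma^2.$$
Hence $\|\Pi_{t+1}AP_t\|_{\rm op}\le2\gamma$. By (9), $\|\Pi_{t+1}A^\circ P_t\|_{\rm op}\le4\gamma$.

Let $e_t=\|\Pi_tA^\circ\|^2$. The spaces $F_t$ are nested, so $\|(\Pi_t-\Pi_{t+1})A^\circ\|^2=e_t-e_{t+1}$. Lemma 1 now gives
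$$\frac{e_t^2}{30}\le\|\Pi_tA^\circ P_t\|_{\rm op}\le\sqrt{e_t-e_{t+1}}+4\gamma. \tag{10}$$

Suppose $e_T>\epsilon/4$. Then every $e_t$ exceeds $\epsilon/4$, so $4\gamma\le e_t^2/60$. Thus (10) gives $e_t-e_{t+1}\ge e_t^4/3600$. By convexity,
$$e_{t+1}^{-3}\ge e_t^{-3}+3e_t^{-4}(e_t-e_{t+1})\ge e_t^{-3}+\frac1{1200}.$$
Summing gives $e_T^{-3}\ge T/1200>64\epsilon^{-3}$, a contradiction. So $e_T\le\epsilon/4$.

By skew-symmetry and (9), $\|A\Pi_T\|\le\sqrt\epsilon/2+\sqrt2\gamma$. Since $J\Pi_T=0$, the array $\beta=(J+A)/2$ satisfies $\beta\Pi_T=A\Pi_T/2$. The final call therefore yields
$$\operatorname{dist}(\beta,U)\le\|\beta\Pi_T\|+\gamma\le\sqrt\epsilon .$$

### C.2 Sample size and running time

The operator $\sum_aY_aY_a^*$ has trace at most $K$, so each round adds at most $K/\gamma^2$ features. Hence
$$\dim F_T\le1+\gamma^{-2}+TK\gamma^{-2}=O(K\epsilon^{-7}).$$
Each call has $D=O(QK\epsilon^{-7})$ and $D\le Q^2$. It therefore uses $O(QK\rho^{-2}\epsilon^{-15}\log(2Q/(\epsilon\delta)))$ users. There are $O(\epsilon^{-3})$ calls, and all computations are linear algebra in dimension at most $Q^2$. This proves Theorem 1. ∎

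### C.3 Unknown popularities

Put $\xi=\gamma^2/27$ and $L=\log(Q/\delta)$. Let $f_i$ be the item frequencies in $n\ge8QL/\xi^2$ extra draws. By the Chernoff bound, with probability at least $1-\delta$, every $i$ satisfies
$$f_i\ge\nu_i-\sqrt{2\nu_iL/n}\ge(1-\xi/4)\nu_i-\xi/(4Q).$$
The distribution $\widehat\nu_i\propto f_i+\xi/(4Q)$ then satisfies $\nu\le(1+\xi)\widehat\nu$.

Run the algorithm with all norms defined by $\widehat\nu$. The ratio $\omega=\mu/\widehat\mu$ is at most $(1+\xi)^2$, and
$$\mathbb E_{\widehat\mu}(\omega-1)^2=\mathbb E_\mu\omega-1\le3\xi=\gamma^2/9.$$
In Appendix B.2, $z_k$ becomes $P_{\mathcal W}(\mathbf 1_G\omega A_k)$. This adds at most $\gamma/3$ to (8) and multiplies the variance bound by at most 2, so Lemma 2 still holds. Lemma 1 holds for every weighting of the items. Finally, the squared error under $\mu$ is at most $(1+\xi)^2$ times that under $\widehat\mu$. Rescaling $\epsilon$ and $\delta$ gives Theorem 1 for unknown $\nu$.

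## D Proof of Theorem 2

Apply Theorem 1 with squared error $\eta^2$ and $\delta=0.01$, where $\eta$ is chosen below. Put $\widehat\beta_k=P_U\beta_k$, so that $\|\widehat\beta_k-\beta_k\|\le\eta$. Write $\widehat\beta_c=\sum_kc_k\widehat\beta_k$.

### D.1 Rounding to a ranking

It suffices to find, for each $k$, an array
$$X=\beta_k+H+H',\qquad\max_w|H(w)|\le\Delta/4,\qquad\|H'\|^2\le\epsilon\Delta^2/32. \tag{11}$$

Given such an array, predict that $j$ precedes $i$ when $X_{ji}>1/2$. At most $2\epsilon Q^2$ ordered pairs of distinct items lie within $\epsilon Q$ positions in $\sigma_k$. On any other pair, an error requires $|H'|\ge\Delta/4$, which holds on at most $\epsilon Q^2/2$ pairs.

Thus $\pi(i)=1+\#\{j\ne i:X_{ji}>1/2\}$ satisfies $\sum_i|\pi(i)-\sigma_k(i)|\le2.5\epsilon Q^2$. Sorting by $\pi$ gives a permutation $\widehat\sigma_k$ closest to $\pi$ in $\ell_1$. Hence $\sum_i|\widehat\sigma_k(i)-\sigma_k(i)|\le5\epsilon Q^2$. Kendall's distance is at most this sum (Diaconis and Graham, 1977).

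### D.2 Approximately separable components

Put $u=\Delta/1000$, $\xi=u/60$ and $\eta=\min\{\xi p/K^2,\ \Delta\sqrt\epsilon/12\}$. Note that $\lambda\le\xi/K$ and $p\le1/2$.

**Coordinates.** The function $\sum_l|\widehat\beta_l-\beta_l|$ has mean at most $K\eta\le\xi p_k/K$. So at some pair $w_k\in\mathcal N_k$ it is at most $\xi\beta_k(w_k)/K$. For every $c\in\mathbb R^K$ this gives
$$\left|\frac{\widehat\beta_c(w_k)}{\beta_k(w_k)}-c_k\right|\le\frac{2\xi}K\|c\|_1. \tag{12}$$
Summing over $k$ shows that $\widehat\beta_c=0$ forces $c=0$. Thus the $\widehat\beta_k$ form a basis of $U$. Below, $\ell_1$ distances refer to coordinates in this basis, which the algorithm does not know.

**Candidates.** Write $Y_-$ for the entrywise negative part of $Y$, and define
$$\mathcal P=\{Y\in U:\ |\mathbb EY(w)-1/2|\le\eta,\ \ \mathbb EY_-(w)\le\eta\}.$$
This polyhedron contains every $\widehat\beta_k$.

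Let $\widehat\beta_c\in\mathcal P$ and $m=\|c\|_1$. Since $\mathbb E|\widehat\beta_c-\beta_c|\le\eta m$, we have $|\sum_kc_k-1|\le\xi(1+m)$. For the same reason,
$$-\eta(1+m)\le\mathbb E[\beta_c\mathbf 1_{\mathcal N_k}]\le p_k(c_k+\lambda m).$$
So the negative parts of the $c_k$ sum to at most $\xi(1+2m)$. It follows that $m\le1+3\xi+5\xi m$, and hence $m\le2$. The negative parts then sum to at most $5\xi$, and $|\sum_kc_k-1|\le3\xi$. Removing the negative parts and rescaling shows that $c$ is within $13\xi$ of the simplex.

For each pair $w$, compute by linear programming a maximizer $X_w$ of $Y(w)$ over $\mathcal P$. Comparing $X_{w_k}$ with $\widehat\beta_k$ in (12) shows that its $k$-th coordinate is at least $1-6\xi$. It is therefore within $51\xi$ of the $k$-th vertex. In summary, every candidate is within $u$ of the simplex, and every vertex has a candidate within $u$.

**Selecting vertices.** Linear programming also computes the norm
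$$\|Y\|_*=\min\Big\{\sum_w|z_w|:Y=\sum_wz_wX_w\Big\}.$$
It satisfies
$$\frac{\|c\|_1}{1+u}\le\|\widehat\beta_c\|_*\le\frac{\|c\|_1}{1-u}.$$
The first bound is the triangle inequality. The second holds because the coordinate matrix of $X_{w_1},\dots,X_{w_K}$ is within $u$ of the identity in the $\ell_1$ operator norm. In particular, the two norms agree within a factor of 2.

We use the robust loner test of Arora et al. (2012). Keep a candidate $X$ if its $*$-distance from
$$\operatorname{conv}\{X_w:\|X_w-X\|_*>60u\} \tag{13}$$
exceeds $4u$. The distance to the empty set is infinite.

- Suppose $X$ is more than $121u$ from every vertex in $\ell_1$. Then all the $X_{w_k}$ appear in (13). Their hull is within $2u$ of $X$ in $\ell_1$, so $X$ is discarded.
- Suppose $X$ is within $u$ of vertex $k$. Every candidate appearing in (13) is more than $29u$ from that vertex. Being within $u$ of the simplex, it has $k$-th coordinate below $1-13u$. The $k$-th coordinate of $X$ is at least $1-u$. So the $*$-distance is at least $6u$, and $X$ is kept.

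The kept candidates thus form $K$ nonempty clusters, each within $121u$ of a vertex. Their $*$-distances are below $1/2$ within a cluster and above $1/2$ between clusters. Choose one candidate $X=\widehat\beta_c$ from each cluster. For the cluster at vertex $k$, take $H=\beta_c-\beta_k$ and $H'=\widehat\beta_c-\beta_c$. Then $\max_w|H(w)|\le121u$ and $\|H'\|\le2\eta$, which gives (11). This proves (a).

### D.3 Vertex and Dirichlet priors

Set $\alpha_0=0$ for a vertex prior, and let $a=\mathbb E\theta$. Take $\eta\le p/(4\sqrt K)$. Then the system $(\widehat\beta_k)$ has least singular value at least $p/2$.

Map the three comparisons of a fresh user to $x_1,x_2,x_3\in U$ by $x=\frac{1+y}2\kappa_w$. Given $\theta$, these vectors are independent with mean $\widehat\beta_\theta$. Put $m=\mathbb Ex_1$. The Dirichlet moment identity (Anandkumar et al., 2014, Theorem 3.5) reads

$$\begin{aligned}
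&\mathbb E[x_1\otimes x_2\otimes x_3]-\frac{\alpha_0}{\alpha_0+2}\,\mathbb E[x_1\otimes x_2\otimes m+x_1\otimes m\otimes x_2+m\otimes x_1\otimes x_2]\\
&\qquad+\frac{2\alpha_0^2\,m^{\otimes3}}{(\alpha_0+1)(\alpha_0+2)}=\sum_k\frac{2a_k}{(\alpha_0+1)(\alpha_0+2)}\widehat\beta_k^{\otimes3}.
\end{aligned}$$

For a vertex prior the identity is immediate. We have $a_k\ge R_{kk}\ge\rho$. Testing $R=(\operatorname{diag}a+\alpha_0aa^\top)/(\alpha_0+1)$ on a vector orthogonal to $a$ gives $\rho\le1/(\alpha_0+1)$. So every coefficient on the right is at least $\rho^3$.

By (2), $\mathbb E\|x_1\otimes x_2\otimes x_3\|^2\le K^3$. Hence $n$ users estimate this tensor within $O(K^{3/2}/\sqrt n)$ with probability $0.99$.

We apply the stable decomposition algorithm of Bhaskara et al. (2014, Theorem 2.3). Consider a $K\times K\times K$ tensor with $K$ rank-one terms and bounded factors. Suppose its first two factor matrices have condition number at most $\Lambda$, and the normalized third factors are $\vartheta$-separated. Given the entries within $\epsilon'\,\mathrm{poly}(1/\Lambda,1/K,\vartheta)$, the algorithm finds every rank-one term within $\epsilon'$, in polynomial time and with high probability.

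Here $\Lambda$ and $1/\vartheta$ are polynomial in $K,1/\rho,1/p$. So $\mathrm{poly}(K,1/\rho,1/p,1/\epsilon')$ further users suffice. Each term determines the line through $\widehat\beta_k$. The normalization $|\mathbb E\widehat\beta_k(w)-1/2|\le\eta$ fixes its scale and sign. This estimates $\beta_k$ within $O(\epsilon'/\rho^3+\eta)$. Taking both summands to be sufficiently small multiples of $\Delta\sqrt\epsilon$ gives (11) with $H=0$. This proves (b). ∎

## E Proof of Theorem 3

**(a)** By the Gilbert–Varshamov argument, there are $e^{\Omega(Q)}$ balanced vectors $x\in\{\pm1\}^Q$ with pairwise Hamming distance at least $Q/4$. For each $x$, fix a ranking that puts the positive items first, and let $\beta^x,A^x$ be its arrays at zero dispersion. Two codewords order two sets of at least $Q/8$ items oppositely, so $\|\beta^x-\beta^{x'}\|^2\ge1/32$.

Let $U$ have dimension at most 2. The arrays $\beta^x$ within $\sqrt{1/512}$ of $U$ project to a $\sqrt{1/128}$-separated subset of its unit ball. So there are at most $C$ of them.

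Let a user follow $\beta^x$ with probability $\rho$, and the uniform component $\phi=1$ otherwise. Then (1) holds. Relative to fair outcomes, one user's data have density
$$1+\rho\big[(1+yA^x(w))(1+y'A^x(w'))-1\big].$$
The $\chi^2$ divergence is at most $3\rho^2$. Hence $M$ users carry at most $3M\rho^2$ nats about a uniformly chosen codeword. Fano's inequality for lists of size $C$ gives $M=\Omega(Q/\rho^2)$.

**(b)** A Mallows array $A$ is determined by a ranking and by $Q-1$ numbers in $[0,1]$, one for each positional distance. Round these numbers to a grid of mesh $\sqrt\epsilon$, and consider all spans of $K$ of the resulting arrays $(J+A)/2$. There are $\exp(O(KQ\log(Q/\epsilon)))$ such spaces. One of them satisfies (4) with $\epsilon/4$ in place of $\epsilon$.

For each such space $U$, consider the statistic $\frac{1+y}2\frac{1+y'}2\langle\kappa_w,\kappa_{w'}\rangle$. By (2), its second moment is at most $K$, and its mean is
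$$\mathbb E\|P_U\beta_\theta\|^2=\mathbb E\|\beta_\theta\|^2-\mathbb E\operatorname{dist}(\beta_\theta,U)^2.$$
Clipping it at $\pm8K/\epsilon$ changes the mean by at most $\epsilon/8$. With the stated number of users, Hoeffding's inequality and a union bound estimate all the clipped means within $\epsilon/8$. The space with the largest estimate has error at most $3\epsilon/4$.

**(c)** Split the items into fixed halves $S_1,S_2$. Split each half by the hidden signs $x$, and arrange the four groups in the cycle
$$S_1^+,\ S_2^+,\ S_1^-,\ S_2^-.$$
Take the four rankings given by the rotations of this cycle. Within groups, use increasing index order in two of them and decreasing order in the other two.

Each group precedes the next group in three rotations, and precedes the opposite group in two. The average $A$ of the four arrays therefore has
$$A_{ij}=x_ix_j/2\qquad(i\in S_1,\ j\in S_2),$$
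and it vanishes within each half. Thus $\|A\|^2=1/8$. Use these four rankings and their reversals as the $K=8$ components. With equal probability, let $\theta$ be uniform on the first four or on the last four. Then $A_\theta=\pm A$, and given the pairs, the outcomes have law
$$\Pr(y,y')=\big(1+yy'A(w)A(w'))/4 .$$

One XOR sample $(i,j,i',j',z)$ simulates one user, as follows. Put $w=(i,j)$ and $w'=(i',j')$, and let $y$ be a fair sign. If both pairs cross between the halves, set $y'=yzoo'$. Here $o=1$ if $i\in S_1$ and $o=-1$ otherwise, and $o'$ is defined from $i'$ in the same way. If either pair does not cross, let $y'$ be an independent fair sign. Planted samples give exactly the law above, and null samples give independent fair outcomes.

Run the supposed estimator on the simulated users. Declare the null if it fails to return a space $U$ of dimension at most 8 within its time bound. Otherwise put $U'=U+\operatorname{span}(J)$. In the planted case, (4) gives $\operatorname{dist}(A,U')^2\le4\epsilon=1/16$, so $\|P_{U'}A\|^2\ge1/16$.

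On a fresh user, take $\kappa$ in $U'$ and form $yy'\langle\kappa_w,\kappa_{w'}\rangle$. This statistic has variance at most 9. Its mean is $\|P_{U'}A\|^2$ in the planted case and zero in the null case. A constant number of further samples therefore distinguishes the two cases with constant advantage, contradicting the hypothesis. ∎
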